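\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tx}{{\sf Tx}}
\newcommand{\Rx}{{\sf Rx}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Interference and X Channels with Local Delayed CSIT:\\ The Price of Knowing Only the Outgoing Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-antenna networks in which each transmitter learns only its outgoing channel gains, with delay, while the receivers know all gains. Vahid and Calderbank showed that this knowledge is as good as global delayed knowledge in the two-user erasure interference channel. They asked whether the same holds with more users, in the erasure and Gaussian models. We show that it fails in both. Our converses apply to arbitrary, possibly nonlinear, codes.

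For Gaussian networks with i.i.d. fading of bounded density and finite variance, the three-user interference channel has between $12/11$ and $9/8$ degrees of freedom (DoF). Since $36/31$ is achievable with global delayed knowledge, locality strictly shrinks the DoF region for every $K\ge3$ users. We also determine the entire DoF region of the X channel with two receivers and any number $M\ge2$ of transmitters. Its sum DoF is exactly $8/7$. For the $K$-user binary erasure interference channel with i.i.d. links and a fixed erasure probability in $(0,1)$, the sum capacity is $O(\log^2K)$ with local knowledge and $\Omega(K/\log K)$ with global delayed knowledge.
\end{abstract}

\section{Introduction}

The interference channel is the basic model of separate transmitters sharing a wireless medium. Under fast fading, the channel state information at the transmitters (CSIT) is outdated by the time it arrives. Maddah-Ali and Tse~\cite{MAT} showed that such delayed CSIT still increases the degrees of freedom (DoF) of a broadcast channel. Gains were then found for single-antenna interference and X channels~\cite{MJS,GMKX,AGK} and for the erasure interference channel~\cite{VMA}. These works on distributed transmitters assume \emph{global} delayed CSIT, in which every transmitter learns every link.

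Vahid and Calderbank~\cite{VC} asked how much of this knowledge is needed. For the two-user erasure interference channel, they showed that the capacity region is unchanged if each transmitter learns only its \emph{outgoing} links. They asked whether this principle extends to the $K$-user erasure and Gaussian interference channels, and noted that the missing ingredient was an outer-bound. Such a bound has to distinguish local from global knowledge. The usual argument for delayed CSIT, that all receivers look alike in the current time instant, cannot do so.

In this paper we develop bounds that make this distinction, and we obtain three results. The first two are for i.i.d. fading with a bounded density and finite variance. First, the principle fails in the Gaussian interference channel for every $K\ge3$. Second, our method is tight for X channels with two receivers, where it gives the whole DoF region for any number of transmitters. Third, in the erasure model of~\cite{VC}, the principle fails for large $K$ by a factor that is nearly linear in $K$.

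The Gaussian converses rest on one observation. With local CSIT, the signal of the other transmitters is independent of a given transmitter's gains over the \emph{whole} block, including the future. This lets us analyze a receiver backward in time. In each instant we find a power level such that the receiver can decode the transmitter's signal above it, while the space below it is fully charged to the entropy of the received signal.

Several earlier results are close to ours. Lashgari, Avestimehr and Suh~\cite{LAS} proved, for \emph{linear} schemes with global delayed CSIT, that the $2\times2$ X channel has $6/5$ DoF and the three-user interference channel at most $9/7$. Local delayed CSIT was exploited with multi-antenna transmitters in~\cite{GMKlocal,HC}. Hao and Clerckx~\cite{HC} observed that the interference-nulling steps of their scheme require global knowledge. Lee, Tandon and Heath~\cite{LTH} gave single-antenna schemes for local CSIT that is partly current. Our one-letter lemma is an entropy form of Kaufman's projection argument~\cite{Kaufman}, and is related to the aligned image sets of Davoodi and Jafar~\cite{DJ}. Our erasure scheme combines the higher-order symbols of~\cite{MAT} with ergodic alignment~\cite{NGJV}, which was first used with delayed feedback in~\cite{KC}.

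Section~\ref{S:problem} gives the models and Section~\ref{S:main} states the results. They are proved in Sections~\ref{S:ic}, \ref{S:x} and~\ref{S:erasure}. Section~\ref{S:discussion} discusses the role of the delay and the remaining gaps, and Section~\ref{S:conclusion} concludes.

\section{Problem Setting}
\label{S:problem}

Every node has one antenna. The gain from $\Tx_i$ to $\Rx_j$ at time $t$ is $G_{ij}[t]$. The gains are i.i.d. across links and time, and $G$ denotes all gains in a block of length $n$. Every receiver knows $G$.

In the \emph{Gaussian model},
\begin{equation}
Y_j[t]=\sum_i G_{ij}[t]X_i[t]+Z_j[t].
\end{equation}
The noise is i.i.d. $\mathcal{CN}(0,1)$, and $\frac1n\sum_t\E|X_i[t]|^2\le P$. The gains have a bounded density on $\mathbb C$ and finite variance. Rayleigh fading is an example.

In the \emph{erasure model} of~\cite{VC},
\begin{equation}
Y_j[t]=\bigoplus_i G_{ij}[t]X_i[t]
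\end{equation}
over $\mathbb F_2$, with Bernoulli gains $\mathcal B(p)$ and $0<p<1$. We put $\rho=\min\{p,1-p\}$.

We consider three views of the channel state.
\begin{itemize}
\item \emph{Global delayed CSIT}: at time $t$, each transmitter knows all gains up to time $t-1$.
\item \emph{Local delayed CSIT}: at time $t$, $\Tx_i$ knows $G_{ij}[s]$ for all $j$ and all $s<t$. This is View V.2 of~\cite{VC}.
\item \emph{Local noncausal CSIT}: $\Tx_i$ knows $G_{ij}[s]$ for all $j$ and all $s\le n$ in advance.
\end{itemize}

In the $K$-user interference channel, $\Tx_i$ has a message $W_i$ for $\Rx_i$. In the $M\times2$ X channel, each of $M$ transmitters $\Tx_i$ has a message $W_{ij}$ for each $\Rx_j$, $j=1,2$. Messages are uniform, and independent of each other and of $G$. The input $X_i[t]$ is an arbitrary measurable function of the messages of $\Tx_i$ and the gains it knows at time $t$.

Rates are achievable if the average error probability can be made to vanish. In the Gaussian model, the DoF region is the closure of the set of limits of $R(P)/\log P$ as $P\to\infty$, where $R(P)$ is an achievable rate tuple. Logarithms are to base $2$ unless written $\ln$.

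\section{Statement of the Main Results}
\label{S:main}

\subsection{Benchmarks}

Without CSIT all receivers are statistically identical. The sum DoF is then $1$ in the Gaussian model, and the sum capacity is at most $1$ in the erasure model.

With global delayed CSIT and i.i.d. continuous gains of finite variance, the three-user Gaussian interference channel achieves a sum DoF of $36/31$~\cite{AGK}. This improves the value $9/8$ of~\cite{MJS}. The $2\times2$ X channel achieves $6/5$~\cite{GMKX}, which improves the value $8/7$ of~\cite{MJS}.

\subsection{Main Results}

\begin{theorem}
\label{T:ic}
In the Gaussian model with local delayed CSIT, the sum DoF of the three-user interference channel satisfies
\begin{equation}
\frac{12}{11}\le d_\Sigma\le\frac98 .
\end{equation}
For every $K\ge3$, the DoF region of the $K$-user interference channel with local delayed CSIT is a proper subset of the region with global delayed CSIT.
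\end{theorem}

For the X channel, let $d_{ij}$ be the DoF of $W_{ij}$ and put $d_j=\sum_i d_{ij}$.

\begin{theorem}
\label{T:x}
In the Gaussian model with local delayed CSIT, the DoF region of the $M\times2$ X channel is the set of nonnegative tuples $(d_{ij})$ such that
\begin{equation}
\label{E:region}
d_1+d_2\le1+\frac{d_j}{4},\qquad d_1+d_2\le 1+\frac{d_j-d_{ij}}{2}
\end{equation}
for all $i\le M$ and $j=1,2$. In particular, the sum DoF is $8/7$ for every $M\ge2$.
\end{theorem}

\begin{remark}
Additional transmitters do not raise the sum DoF. By contrast, $2M/(M+1)$ is achievable when the outgoing gains are known instantaneously~\cite{LTH}.
\end{remark}

\begin{theorem}
\label{T:erasure}
Consider the $K$-user erasure interference channel, $K\ge2$. With local noncausal CSIT, and hence with local delayed CSIT, the sum capacity is at most
\begin{equation}
1+\frac{192}{\rho}(\ln K)^2 .
\end{equation}
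With global delayed CSIT, it is at least
\begin{equation}
\frac{2\rho K}{\ln K+2+1/p}.
\end{equation}
\end{theorem}

\section{Proof of Theorem~\ref{T:ic}: Decoding Interference Backward in Time}
\label{S:ic}

\subsection{Signals and Levels}

Take a sequence of codes with $P\to\infty$, block lengths $n=n(P)$, vanishing error probability, and normalized rates tending to a given DoF tuple. We write $A\lesssim B$ for $A\le B+o(n\log P)$, and $A\approx B$ if also $B\lesssim A$.

A \emph{signal} is a random $u\in\mathbb C^n$ with $\sum_t\E\log(1+|u_t|)=O(n\log P)$. A \emph{level} is a random $b\in\mathbb Z_{\ge0}^n$ whose size
\[
\|b\|=2\,\E\sum_t b_t
\]
is $O(n\log P)$. A level may depend on all messages and gains. We write $a\vee b$ and $a\wedge b$ for the coordinatewise maximum and minimum. The part of $u$ above the level $b$ is
\[
[u]_b=\big(\lfloor2^{-b_t}u_t\rfloor\big)_{t\le n},\qquad [u]=[u]_0,
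\]
where the floor acts on real and imaginary parts. We use three elementary facts.

\begin{itemize}
\item[(F1)] A level has entropy $O(n\log\log P)$, by the maximum-entropy property of the geometric law. Conditioning on finitely many levels therefore changes any entropy by $o(n\log P)$.
\item[(F2)] If $a\le b$, then given these levels $[u]_a$ determines $[u]_b$, and $H([u]_a\mid[u]_b,a,b)\le\|b\|-\|a\|$.
\item[(F3)] Let $v_t=\sum_k c_{k,t}u_{k,t}$ be a finite sum whose coefficients are, up to sign, products of boundedly many gains and inverse gains. Given $G$, $b$ and all $[u_k]_b$, the entropy of $[v]_b$ is $O(n)$. Indeed, coordinate $t$ has $O((1+\sum_k|c_{k,t}|)^2)$ possible values, and $\E\big|\log|G_{ij}[t]|\big|<\infty$. The same holds on any set of instants determined by the levels.
\end{itemize}

Put $x_i=[X_i]$ and $z_j=\sum_iG_{ij}x_i$, with products taken coordinatewise. The time average of $\E\log(1+|z_{j,t}|)$ is at most $\frac12\log P+O(1)$. Applying (F1) and (F2) with $b_t=\lceil\log(1+|z_{j,t}|)\rceil$ gives
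\begin{equation}
\label{E:cap}
H([z_j]\mid G)\lesssim n\log P.
\end{equation}
The coordinates of $Y_j-[z_j]$ have bounded second moments. So, given $[z_j]$ and $G$, the output $Y_j$ carries only $O(n)$ bits about the messages. By Fano's inequality,
\begin{equation}
\label{E:fano}
H(\text{messages for }\Rx_j\mid[z_j],G)\lesssim0.
\end{equation}

\subsection{Two Lemmas}

The first lemma concerns one time instant. Let $\sigma$ be the law on $\mathbb C$ with density $\pi^{-1}(1+|g|^2)^{-2}$. The law of a gain has finite divergence from $\sigma$.

\begin{lemma}
\label{L:one}
Let $U,V,g$ be complex random variables and $C$ any side information. Put
\[
\lambda=\E\log(1+|U|+|V|),\qquad \iota=\E\,D(P_{g|U,V,C}\,\|\,\sigma),
\]
and suppose both are finite. There is an integer $b\ge0$, a function of $(U,V,C)$ with $\E b=O(1+\lambda)$, such that $Q=(b,[U]_b,[V]_b)$ and $y=[U+gV]$ satisfy
\begin{align}
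H(Q\mid y,C,g)&\le\epsilon,\label{E:one1}\\
H(Q\mid C)+2\E b&\le H(y\mid C,g)+\epsilon,\label{E:one2}
\end{align}
where $\epsilon=O(\iota+\log(2+\lambda))$. The implied constants are absolute. The choice of $b$ and the bound on $\E b$ depend only on the law of $(U,V,C)$.
\end{lemma}

The proof is in the Appendix. In words, both inputs can be decoded above the level $b$, and the output is full below it. The next lemma is our main tool.

\begin{lemma}
\label{L:back}
Let $g=(g_1,\dots,g_n)$ be the gains of one link, and let $\Omega$ be independent of $g$. Let $u,v$ be signals such that $u$ is a function of $\Omega$ and $v_t$ is a function of $(\Omega,g^{t-1})$. Let $C$ be a function of $(\Omega,\beta)$, where $\beta$ is any discrete variable with $H(\beta)\lesssim0$. Put $y=[u+gv]$. There is a level $b$ such that
\begin{equation}
\label{E:dec}
H([v]_b\mid y,C,g)\lesssim0
\end{equation}
and
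\begin{equation}
\label{E:cover}
\|b\|+H([u]_b\mid C,b)+\sum_tH([v_t]_{b_t}\mid v^{t-1},u,C,g,b)\lesssim H(y\mid C,g).
\end{equation}
If $v$ is also a function of $\Omega$, there is a level $a$ such that
\begin{equation}
\label{E:blind}
\|a\|+H([u]_a,[v]_a\mid C,a)\lesssim H(y\mid C,g).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We choose $b_n,b_{n-1},\dots,b_1$ in this order. Put
\[
A_t=(b_t,[u_t]_{b_t}),\qquad C_t=(C,g^{t-1},y^{t-1},A_{t+1}^n).
\]
Let $b_t,Q_t,\iota_t,\epsilon_t$ come from Lemma~\ref{L:one} applied to $(u_t,v_t,g_t,C_t)$. Since $u$ and $v$ are signals, $b$ is a level.

The triple $(u_t,v_t,C_t)$ is a function of $(\Omega,g^{t-1},\beta,b)$. Here we use that the \emph{future} of $u$ does not depend on $g_t$. Hence
\[
\iota_t\le D(P_{g_t}\|\sigma)+I(g_t;\beta,b\mid\Omega,g^{t-1}),
\]
and $\sum_t\iota_t\le O(n)+H(\beta,b)\lesssim0$. By concavity of the logarithm, $\sum_t\epsilon_t\lesssim0$ as well.

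By \eqref{E:one1} and the chain rule in decreasing order of time, $H(Q_1^n\mid y,C,g)\le\sum_t\epsilon_t$. This proves \eqref{E:dec}.

Next define $\Phi_t=H(y^t,A_{t+1}^n\mid C,g^t)$ and $B_t=(y^{t-1},A_{t+1}^n)$. Then
\begin{align*}
\Phi_t&=H(B_t\mid C,g^t)+H(y_t\mid C_t,g_t),\\
\Phi_{t-1}&=H(B_t\mid C,g^{t-1})+H(A_t\mid C_t).
\end{align*}
The first terms on the right differ by at most $I(C_t;g_t)\le\iota_t$. Using \eqref{E:one2},
\[
\Phi_t-\Phi_{t-1}\ge2\E b_t+H([v_t]_{b_t}\mid A_t,C_t)-\iota_t-\epsilon_t .
\]
Sum over $t$. We have $\Phi_n=H(y\mid C,g)$ and $\Phi_0\ge H([u]_b\mid C,b)$, and $(A_t,C_t)$ is a function of $(v^{t-1},u,C,g,b)$. This proves \eqref{E:cover}.

If $v$ is a function of $\Omega$, repeat the construction with $A_t=Q_t$. The bound on $\iota_t$ still holds, and the same telescoping sum gives \eqref{E:blind}.
\end{IEEEproof}

In every application, $\Omega$ consists of all messages and all gains other than $g$, and $C$ contains those gains. If $g$ leaves $\Tx_i$, then under local CSIT the inputs of all other transmitters are functions of $\Omega$.

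\subsection{Converse}

From now on all entropies are conditioned on $G$ and, by (F1), on the levels in use. Put
\[
r_j=nR_j,\qquad r=r_1+r_2+r_3,\qquad N_j=\sum_{i\ne j}G_{ij}x_i,\qquad f_j=H([N_j]).
\]
By \eqref{E:cap}, \eqref{E:fano} and (F3),
\begin{equation}
\label{E:basic}
r_j+f_j\approx H([z_j])\lesssim n\log P,\qquad H(x_j)\approx r_j .
\end{equation}

\emph{Step 1: two interference signals determine all messages.} The combination
\[
w=G_{23}N_1-G_{21}N_3=G_{23}G_{31}x_3-G_{21}G_{13}x_1
\]
does not contain $x_2$. Apply \eqref{E:blind} with $g=G_{21}$, $u=G_{23}G_{31}x_3$ and $v=-G_{13}x_1$. With (F2) and (F3), this gives
\[
H([w])\gtrsim\|a\|+H([x_1]_a,[x_3]_a)\gtrsim H([G_{11}x_1+G_{31}x_3])\approx H([z_1]\mid W_2).
\]
By \eqref{E:fano}, the last term is $\approx r_1+H([z_1]\mid W_1,W_2)\approx r_1+r_3$. Since $w$ is a function of $(W_1,W_3,G)$,
\begin{equation}
\label{E:two}
H([N_1],[N_3])\gtrsim H([w])+H([N_1]\mid W_1,W_3)\gtrsim r .
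\end{equation}

\emph{Step 2: levels for $\Tx_2$.} Apply Lemma~\ref{L:back} with $v=x_2$ twice. At $\Rx_1$, take $g=G_{21}$ and $u=G_{31}x_3$, and call the level $b$. At $\Rx_3$, take $g=G_{23}$ and $u=G_{13}x_1$, and call the level $b'$. Define
\[
\psi(b)=\sum_tH([x_{2,t}]_{b_t}\mid x_2^{t-1},W_1,W_3,b,b'),
\]
and define $\psi(b')$ with the same conditioning. By \eqref{E:cover},
\begin{equation}
\label{E:both}
\|b\|+H([x_3]_b)+\psi(b)\lesssim f_1,\qquad \|b'\|+H([x_1]_{b'})+\psi(b')\lesssim f_3 .
\end{equation}
Once $[x_{2,t}]_{b_t}$ and $[x_{2,t}]_{b'_t}$ are known, $x_{2,t}$ has $4^{\min(b_t,b'_t)}$ possible values. The chain rule therefore gives
\[
r_2\approx H(x_2\mid W_1,W_3,b,b')\le\|b\wedge b'\|+\psi(b)+\psi(b').
\]
Put $c=b\vee b'$, so that $\|c\|=\|b\|+\|b'\|-\|b\wedge b'\|$. Adding the two inequalities in \eqref{E:both} yields
\begin{equation}
\label{E:union}
\|c\|+H([x_1]_c)+H([x_3]_c)\lesssim f_1+f_3-r_2 .
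\end{equation}
By \eqref{E:dec}, each of $[N_1]$ and $[N_3]$ determines $[x_2]_c$ up to $o(n\log P)$ bits. Hence, by \eqref{E:two},
\begin{equation}
\label{E:common}
H([x_2]_c)\lesssim I([N_1];[N_3])\lesssim f_1+f_3-r .
\end{equation}

\emph{Step 3: the output of $\Rx_2$.} By (F2) and (F3), $H([z_2])\lesssim\|c\|+\sum_iH([x_i]_c)$. Combining this with \eqref{E:basic}, \eqref{E:union} and \eqref{E:common},
\begin{equation}
\label{E:key}
r+2r_2+f_2\lesssim2f_1+2f_3 .
\end{equation}
Sum the three cyclic versions of \eqref{E:key} and use \eqref{E:basic}:
\[
5r\lesssim3(f_1+f_2+f_3)\lesssim9n\log P-3r .
\]
Thus $d_\Sigma\le9/8$.

For $K>3$, reveal the messages of all but three users to the receivers, which can then subtract the corresponding signals. So any three users have total DoF at most $9/8$. With global delayed CSIT, three users achieve $36/31>9/8$ while the others stay silent~\cite{AGK}. This proves the strict inclusion.

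\subsection{Transmission Strategy}
\label{S:block}

We describe linear schemes without noise. Almost sure solvability gives the stated DoF in the usual way, with Gaussian codebooks across repetitions of the scheme. The retransmission pattern follows~\cite{MAT,AGK}. As in~\cite{LTH}, an overheard equation is split into locally known parts.

A \emph{pair block} involves two transmitters $\Tx_i,\Tx_k$ and one overhearing receiver $\Rx_l$. In two instants $t=1,2$, the transmitters send new symbols $u_t$ and $v_t$, respectively. Put
\[
A=G_{il}[1]u_1+G_{il}[2]u_2,\qquad B=G_{kl}[1]v_1+G_{kl}[2]v_2 .
\]
With local delayed CSIT, $\Tx_i$ can compute $A$ and $\Tx_k$ can compute $B$. Adding its two outputs, $\Rx_l$ obtains $A+B$. Any other receiver $\Rx_j$ that learns $A$ and $B$ can solve for all four symbols. Indeed, up to sign, the determinant of its four equations is
\[
G_{il}[1]G_{kj}[1]G_{kl}[2]G_{ij}[2]-G_{il}[2]G_{kj}[2]G_{kl}[1]G_{ij}[1],
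\]
which is nonzero almost surely.

\noindent{\bf Phase 1} (six instants): For $l=1,2,3$, run a pair block with $(i,k)=(l+1,l+2)$ modulo $3$. It produces $A_l$ and $B_l$.

\noindent{\bf Phase 2} (three instants): Send $A_1,A_2,A_3$, one at a time. Now $\Rx_l$ knows $B_l$.

\noindent{\bf Phase 3} (two instants): Send $B_1,B_2,B_3$ simultaneously, twice.

\noindent{\bf Decoding}: $\Rx_l$ removes $B_l$ and solves for the other two. It then decodes both pair blocks that contain its symbols. Twelve symbols are delivered in eleven instants, which completes the proof.

\section{Proof of Theorem~\ref{T:x}: Sorting the Transmitters by Level}
\label{S:x}

\subsection{Converse}

By symmetry it suffices to prove \eqref{E:region} for $j=1$. Let $r_{ij}=nR_{ij}$ and $r_j=\sum_ir_{ij}$. All entropies in this subsection are conditioned on $G$, on the messages for $\Rx_2$, and on the levels in use. Put $f=H([z_2])$. By \eqref{E:cap} and \eqref{E:fano},
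\begin{equation}
\label{E:xbasic}
r_2+f\lesssim n\log P .
\end{equation}

For levels $b_1,\dots,b_M$, put $s_i=[x_i]_{b_i}$ and $s=(s_1,\dots,s_M)$. A subscript $-i$ denotes all indices except $i$. The inputs are independent before we condition on the levels, and $s_i$ is a function of $x_i$ afterwards. Hence
\begin{equation}
\label{E:indep}
I(x_i;x_{-i}\mid s)\le I(x_i;x_{-i})\lesssim0,\qquad H(s)\approx\sum_iH(s_i).
\end{equation}

\emph{Step 1: choosing the levels.} Call a tuple of levels, defined along a subsequence of the codes, \emph{decodable} if $H(s\mid[z_2])\lesssim0$. The choice $b_{i,t}=\lceil\log(1+|x_{i,t}|)\rceil$ is decodable. Consider the infimum of $\lim\sum_i\|b_i\|/(n\log P)$ over all decodable tuples and subsequences for which the limit exists. Fix $\delta>0$, and take a tuple and a subsequence within $\delta$ of this infimum. From here on, $\lesssim$ also hides terms $O(M\delta n\log P)$. We let $\delta\to0$ at the end.

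For a level $a$, define
\[
F(a)=\|a\|+H([z_2]_a\mid s),\qquad \bar F(a)=F(a)-F(0).
\]
By (F2), $F$ is nondecreasing, so $\bar F\ge0$. Submodularity of entropy gives
\begin{equation}
\label{E:submod}
F(a)+F(a')\ge F(a\vee a')+F(a\wedge a').
\end{equation}
Decodability gives
\begin{equation}
\label{E:split}
f\approx H(s)+F(0).
\end{equation}

We claim that for each $i$,
\begin{equation}
\label{E:each}
\bar F(b_i)\lesssim H(s_i).
\end{equation}
Apply Lemma~\ref{L:back} with $g=G_{i2}$, $v=x_i$, $u=z_2-G_{i2}x_i$ and $\beta=(b_1,\dots,b_M)$. Let $C$ consist of the other gains, the messages for $\Rx_2$, $\beta$ and $s_{-i}$. Call the resulting level $b$.

By \eqref{E:dec}, replacing $b_i$ with $b_i\wedge b$ keeps the tuple decodable. Near-minimality then gives
\[
\|b\vee b_i\|-\|b\|=\|b_i\|-\|b_i\wedge b\|\lesssim0 .
\]
By (F3), $s_i$ and $[u]_b$ determine $[z_2]_{b\vee b_i}$ up to $O(n)$ bits. So \eqref{E:cover} yields
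\[
F(b_i)\le F(b\vee b_i)\lesssim\|b\|+H([u]_b\mid s_{-i})\lesssim H([z_2]\mid s_{-i})\le H(s_i)+F(0),
\]
which proves \eqref{E:each}.

\emph{Step 2: the advantage of $\Rx_1$.} Define
\[
\gamma=H([z_1]\mid s)-F(0).
\]
The pair $(s,[z_1])$ is a function of the messages for $\Rx_1$, and it determines them by \eqref{E:fano}. With \eqref{E:split}, this gives $r_1\approx f+\gamma$. Then \eqref{E:xbasic} becomes
\begin{equation}
\label{E:gamma}
r_1+r_2\lesssim n\log P+\gamma .
\end{equation}
It remains to show that $4\gamma\lesssim r_1$ and $2\gamma\lesssim r_1-r_{i1}$.

Sort $b_1,\dots,b_M$ in each instant to obtain levels $a_1\ge a_2\ge\dots\ge a_M$. If $M=2$, put $a_3=0$. In each instant at most one transmitter has $b_{i,t}>a_{2,t}$. By (F3), $s$ and $[z_2]_{a_2}$ therefore determine every $[x_i]_{a_2}$, and hence $[z_1]_{a_2}$, up to $O(n)$ bits. Thus $H([z_1]\mid s)\lesssim F(a_2)$, that is,
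\begin{equation}
\label{E:g2}
\gamma\lesssim\bar F(a_2)\le\bar F(a_1).
\end{equation}

In each instant at most two transmitters have $b_{i,t}>a_{3,t}$. Call them \emph{open}. Let $x_i^-$ be $[x_i]_{a_3}$ restricted to the instants where $i$ is the largest open index. Let $x_i^+$ be its restriction to the instants where $i$ is the smallest open index. Together with $s_i$, these two restrictions determine $[x_i]_{a_3}$.

Given $s$ and $x_1,\dots,x_{i-1}$, the sequence $[z_2]_{a_3}$ determines $x_i^-$ up to $O(n)$ bits. By \eqref{E:indep},
\[
H([z_2]_{a_3}\mid s)=\sum_iI([z_2]_{a_3};x_i\mid x_1,\dots,x_{i-1},s)\gtrsim\sum_iH(x_i^-\mid s).
\]
The reverse order gives the same bound for the $x_i^+$. Therefore
\[
H([z_1]\mid s)\lesssim\|a_3\|+\sum_iH([x_i]_{a_3}\mid s)\lesssim\|a_3\|+2H([z_2]_{a_3}\mid s)\le F(a_3)+F(0),
\]
that is,
\begin{equation}
\label{E:g3}
\gamma\lesssim\bar F(a_3)+F(0).
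\end{equation}

\emph{Step 3: the two bounds.} Sorting can be done by repeatedly replacing two levels with their maximum and minimum. So \eqref{E:submod} gives $\sum_k\bar F(a_k)\le\sum_i\bar F(b_i)$. Combining \eqref{E:g2}, \eqref{E:g3}, \eqref{E:each}, \eqref{E:indep} and \eqref{E:split},
\[
3\gamma\lesssim\bar F(a_1)+\bar F(a_2)+\bar F(a_3)+F(0)\lesssim\sum_iH(s_i)+F(0)\approx f\approx r_1-\gamma .
\]
Thus $4\gamma\lesssim r_1$.

Now fix $i$. Since $\bigvee_{k\ne i}b_k\ge a_2$, inequalities \eqref{E:g2}, \eqref{E:submod} and \eqref{E:each} give
\[
\gamma\lesssim\sum_{k\ne i}\bar F(b_k)\lesssim\sum_{k\ne i}H(s_k).
\]
Also $F(0)\ge H([z_2]\mid s,x_{-i})\gtrsim H(x_i\mid s_i)$, while $H([z_1]\mid s)\le\sum_kH(x_k\mid s_k)$. Hence
\[
\gamma\lesssim\sum_{k\ne i}H(x_k\mid s_k).
\]
Adding the last two displays, $2\gamma\lesssim\sum_{k\ne i}H(x_k)\le r_1-r_{i1}$. With \eqref{E:gamma}, this proves \eqref{E:region}.

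\subsection{Transmission Strategy}

Run a pair block of Section~\ref{S:block} with four symbols for $\Rx_1$, overheard by $\Rx_2$. It produces $A,B$. Run a second pair block, with any two transmitters and four symbols for $\Rx_2$, overheard by $\Rx_1$. It produces $A',B'$.

Send $A$, and then $A'$. Now $\Rx_1$ knows $B'$ and $\Rx_2$ knows $B$. Finally, send $B$ and $B'$ in the same instant, adding them if they are at the same transmitter. Each receiver removes the one it knows and decodes its block. Eight symbols are delivered in seven instants.

Let $(d_{ij})$ satisfy \eqref{E:region}. If $d_1+d_2\le1$, time division suffices. Otherwise put $e=d_1+d_2-1$. The inequalities say that $d_j\ge4e$ and $d_j-d_{ij}\ge2e$, and so $\sum_i\min\{d_{ij},2e\}\ge4e$. For each $j$, choose amounts $m_{ij}\le\min\{d_{ij},2e\}$ with sum $4e$. Lay them out as consecutive intervals of $[0,4e)$, and match each point $\xi<2e$ with $\xi+2e$. Matched points belong to different transmitters.

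We can therefore send $8e$ symbols in time $7e$ by the scheme above, and the rest by time division. The total time is $d_1+d_2-e=1$. Adding the first inequality of \eqref{E:region} over $j$ gives $d_1+d_2\le8/7$, which the seven-instant scheme attains.

\section{Proof of Theorem~\ref{T:erasure}: Aligning at Many Receivers}
\label{S:erasure}

\subsection{Converse with Local CSIT}

Put $\alpha=24\rho^{-1}\ln K$ and $\theta=8\alpha\ln K$. We may assume $\alpha\le K$, since the sum capacity is at most $K$. A subscript $T$ restricts a sequence to a set $T$ of instants.

We use two standard facts. First, a sum of independent $[0,1]$-valued variables with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Second, let $f$ be a nondecreasing submodular set function with $f(\emptyset)=0$ and $f(A)\ge\ell|A|$ for all $A$. Each ordering of the ground set gives a vector of successive increments of $f$. By Edmonds' theorem~\cite{Edmonds}, some convex combination of these vectors is at least $\ell$ in every coordinate.

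The next lemma says that a transmitter cannot hide in independent interference at many receivers at once.

\begin{lemma}
\label{L:hide}
Let $X\in\mathbb F_2^T$ be random. Let its side information $E$ contain finitely many gain sequences $g_j\in\mathbb F_2^T$, whose entries are i.i.d. $\mathcal B(p)$. Let $N_j\in\mathbb F_2^T$ and $\Theta$ be jointly independent of $(X,E)$. Suppose that $\ell\ge\alpha$ and
\begin{equation}
\label{E:load}
\sum_j\big(|A|-H(N_{j,A}\mid N_{j,T\setminus A},\Theta)\big)\ge\ell|A|\qquad\text{for all }A\subseteq T .
\end{equation}
Then
\[
\sum_jI(X;g_jX\oplus N_j\mid E,\Theta)\ge\frac\ell\alpha\big(H(X\mid E)-2|T|K^{-3}\big).
\]
\end{lemma}

\begin{IEEEproof}
Each term depends on the noise only through the law of $(N_j,\Theta)$. We may therefore replace these pairs by copies $(N_j,\Theta_j)$ that are independent across $j$. Let $\pi_j$ be the law of $N_j$ given $\Theta_j$, and put $y_j=g_jX\oplus N_j$.

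Let $J$ contain each $j$ independently with probability $\alpha/\ell$. The pairs $(y_j,\Theta_j)$ are independent given $(X,E)$, so
\[
\frac\alpha\ell\sum_jI(X;y_j\mid E,\Theta_j)\ge H(X\mid E)-H(X\mid y_J,\Theta_J,E,J).
\]
To bound the last entropy, use the trial posterior proportional to $\prod_{j\in J}\pi_j(y_j\oplus g_jx)^{1/2}$. This gives
\begin{equation}
\label{E:trial}
H(X\mid y_J,\Theta_J,E,J)\le\E\log\sum_{D\in\mathbb F_2^T}\Lambda(D),\qquad \Lambda(D)=\prod_{j\in J}\sqrt{\frac{\pi_j(N_j\oplus g_jD)}{\pi_j(N_j)}} .
\end{equation}
The right side does not involve $X$, so the dependence of $X$ on the gains plays no further role.

The left side of \eqref{E:load} is nondecreasing and submodular in $A$. Reversing the orderings in Edmonds' theorem, we obtain a law on orderings of $T$ under which $\sum_j(1-H(N_{j,t}\mid\text{earlier bits},\Theta_j))$ has mean at least $\ell$ for each $t$. Draw an ordering from this law independently for each $j$. Let $m_{jt}$ be the mean of $(-1)^{N_{j,t}}$ given $\Theta_j$ and the earlier bits of $N_j$. A bit with bias $m$ has entropy at least $1-m^2$. Hence $\E\sum_{j\in J}m_{jt}^2\ge\alpha$.

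Two bits with biases $m,m'$ have Bhattacharyya coefficient at most $1-(m-m')^2/8$. If the second is flipped with probability $p$, the average coefficient is at most
\[
1-\frac\rho8\big((m-m')^2+(m+m')^2\big)\le e^{-\rho m^2/4}.
\]
Put $w_t=\frac\rho4\sum_{j\in J}m_{jt}^2$. Factor each $\pi_j$ along its ordering, and average over $(N_{j,t},g_{j,t})$ one instant at a time. For every fixed $D$, we obtain
\begin{equation}
\label{E:super}
\E\Big[\Lambda(D)\exp\Big(\sum_{t:D_t=1}w_t\Big)\Big]\le1 .
\end{equation}

Let $\kappa=\rho\alpha/8=3\ln K$, and let $\zeta$ count the instants with $w_t<\kappa$. Then $\E\zeta\le|T|e^{-\alpha/8}\le|T|e^{-2\kappa}$. If $|D|$ denotes Hamming weight, then $\sum_{t:D_t=1}w_t\ge\kappa(|D|-\zeta)$. By \eqref{E:super} and Jensen's inequality,
\[
\E\ln\sum_D\Lambda(D)\le\kappa\,\E\zeta+\ln\sum_De^{-\kappa|D|}\le|T|(\kappa e^{-2\kappa}+e^{-\kappa})\le(1+e^{-1})|T|K^{-3}.
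\]
Since $(1+e^{-1})/\ln2<2$, the lemma follows from \eqref{E:trial}.
\end{IEEEproof}

\emph{Step 1: removing lightly used instants.} Let $G_i$ be the outgoing gains of $\Tx_i$. Choose $T_0$ to maximize $\theta|T|-\sum_iH(X_{i,T}\mid G_i)$, and let $T_1$ be its complement. Put $E_i=(G_i,X_{i,T_0})$ and $\mathcal E=(E_1,\dots,E_K)$. By locality, the pairs $(X_i,E_i)$ are independent. Maximality gives
\[
\sum_iH(X_{i,T_0}\mid G_i)\le\theta|T_0|,\qquad \sum_iH(X_{i,T}\mid E_i)\ge\theta|T|\quad(T\subseteq T_1).
\]
Edmonds' theorem and the chain rule then give numbers $h_{it}\in[0,1]$, $t\in T_1$, with
\[
\sum_ih_{it}\ge\theta,\qquad H(X_{i,T}\mid E_i)\ge\sum_{t\in T}h_{it}\quad(T\subseteq T_1).
\]

For a set $S$ of transmitters and $T\subseteq T_1$, define the room that $S$ leaves at $\Rx_j$ by
\[
\Delta_j(T,S)=|T|-H\Big(\bigoplus_{i\in S\setminus\{j\}}(G_{ij}X_i)_T\;\Big|\;\mathcal E\Big).
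\]
It is nonincreasing in $S$. Giving $\mathcal E$ to $\Rx_j$, Fano's inequality yields
\begin{equation}
\label{E:efano}
nR_j\le H(X_{j,T_0}\mid G_j)+\Delta_j(T_1,\{1,\dots,K\})+o(n).
\end{equation}

\emph{Step 2: the effect of one transmitter.} For $\ell\ge\alpha$, put
\[
\Psi(S,\ell)=\max_{T\subseteq T_1}\Big(\sum_j\Delta_j(T,S)-(\ell+1)|T|\Big).
\]
Let $T=T(S,\ell)$ be a maximizer, and let $i\in S$. For every $A\subseteq T$, maximality gives
\[
\sum_j\big(\Delta_j(T,S)-\Delta_j(T\setminus A,S)\big)\ge(\ell+1)|A| .
\]
Each summand is $|A|$ minus a conditional entropy. Dropping $j=i$ loses at most $|A|$. Deleting $i$ from $S$ amounts to conditioning on $X_i$, and can only increase the summands. So \eqref{E:load} holds for the interference from $S\setminus\{i\}$ at the receivers $j\ne i$. Apply Lemma~\ref{L:hide} with $X=X_{i,T}$, $E=E_i$ and $\Theta=(E_k)_{k\ne i}$. This gives
\begin{equation}
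\label{E:drop}
\Psi(S\setminus\{i\},\ell)-\Psi(S,\ell)\ge\frac\ell\alpha\Big(\sum_{t\in T}h_{it}-2nK^{-3}\Big).
\end{equation}

\emph{Step 3: adding transmitters gradually.} Let $S$ contain each transmitter independently with probability $\tau\in[\frac12,1]$, and put $\varphi(\tau,\ell)=\E\Psi(S,\ell)$. For each $t$, we have $\sum_{i\in S}h_{it}\ge\theta/4$ except with probability $e^{-\theta/16}$. By \eqref{E:drop},
\[
-\partial_\tau\varphi=\frac1\tau\,\E\sum_{i\in S}\big(\Psi(S\setminus\{i\},\ell)-\Psi(S,\ell)\big)\ge\frac\ell\alpha\Big(\frac\theta4\E|T|-\frac\theta4ne^{-\theta/16}-2nK^{-2}\Big).
\]
Moreover, $\partial_\ell\varphi=-\E|T|$ except at finitely many $\ell$.

Follow the curve $\ell(\tau)=K^{2-2\tau}$ from $\tau=\frac12$ until $\ell=\alpha$. Since $\ell'=-\theta\ell/(4\alpha)$, the terms in $\E|T|$ cancel, and
\[
\frac{d}{d\tau}\varphi(\tau,\ell(\tau))\le2nK^{1-\alpha/2}\ln K+\frac{2n}{\alpha K}\le n .
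\]
At the start, $\varphi(\frac12,K)=0$. As $\Psi$ is nonincreasing in $S$, it follows that $\Psi(\{1,\dots,K\},\alpha)\le n$. Summing \eqref{E:efano} over $j$,
\[
n\sum_jR_j\le\theta|T_0|+(\alpha+1)|T_1|+n+o(n)\le(\theta+1)n+o(n).
\]
Since $\theta=192\rho^{-1}(\ln K)^2$, the converse is proved.

\subsection{Transmission Strategy with Global Delayed CSIT}

Let $\pi$ be the law of the $K\times K$ gain matrix. For a binary matrix $L$ and $u\in\mathbb F_2^K$, write $(Lu)_j=\bigoplus_iL_{ij}u_i$. A \emph{task of order $r$} consists of a vector $u$, with $u_i$ held by $\Tx_i$, and a list of $r$ matrices known to all nodes. It is \emph{complete} when each $\Rx_j$ knows $(Lu)_j$ for every $L$ in the list. We fix $K$ and let $N\to\infty$. Random choices below use common randomness, which can be fixed afterwards.

\noindent{\bf Phase 0}: In each of $N$ instants, all transmitters send new bits $u$. If the gain matrix was $L$, form a matrix $L'$ that agrees with $L$ off the diagonal. Independently for each $j$, draw $L'_{jj}\sim\mathcal B(p)$, coupled with $L_{jj}$ so that they differ with probability $2\rho$. Create the task $(u;L')$. Once it is complete, $\Rx_j$ knows $(L_{jj}\oplus L'_{jj})u_j$. Each user thus sees an interference-free erasure channel of capacity $2\rho$.

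\noindent{\bf Phase $r$}, $1\le r<K$: The phase starts with $N/r+o(N)$ tasks of order $r$, whose lists have empirical law tending to $\pi^r$. Send the vector of each task once, and append the realized gain matrix to its list. The extended lists have empirical law tending to $\pi^{r+1}$, which is invariant under cyclic shifts.

All but $o(N)$ tasks can therefore be split into groups of $r+1$ whose extended lists are the cyclic shifts of one list $(L_0,\dots,L_r)$. Label the vectors of a group $u^0,\dots,u^r$, so that $u^k$ was just sent over $L_k$. Replace the group with the $r$ tasks of order $r+1$
\[
(u^k\oplus u^0;\ L_0,\dots,L_r),\qquad k=1,\dots,r .
\]
Completing these tasks completes the group. Indeed, $\Rx_j$ has observed $(L_ku^k)_j$ for every $k$. From the new tasks it obtains $(L_ku^0)_j$ for every $k$, and then $(L_ku^{k'})_j$ for all $k,k'$.

Apply a random cyclic shift to each new list. We now have $N/(r+1)+o(N)$ tasks, with empirical law tending to $\pi^{r+1}$.

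\noindent{\bf Phase $K$}: There remain $N/K+o(N)$ tasks, including all those left ungrouped. Their vectors contain $N+o(N)$ bits in total. Multicast these bits to all receivers by time division and erasure coding, in $N/p+o(N)$ instants.

The total time is $N(1+\sum_{r<K}1/r+1/p)+o(N)\le N(\ln K+2+1/p)+o(N)$. With an outer erasure code, each user decodes $2\rho N-o(N)$ bits. This completes the proof.

\section{Discussion}
\label{S:discussion}

\subsection{Separating Locality from Delay}

Step~1 of the converse in Section~\ref{S:ic} does not use the delay. So $f_1+f_3\gtrsim r$ holds with local noncausal CSIT. Summing its cyclic versions and using \eqref{E:basic} gives $d_\Sigma\le6/5$ for three users.

This value was achieved in~\cite{LTH} with partly current local CSIT. With local noncausal CSIT it is reached as follows. Over five instants, $\Tx_i$ sends one symbol in the direction $(1/G_{ij}[t])_{t\le5}$ for each $j\ne i$. At each receiver two interfering symbols align, and the five resulting directions are almost surely independent. Hence the three-user sum DoF with local noncausal CSIT is exactly $6/5$, and the delay lowers it to at most $9/8$.

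\subsection{The Remaining Gaps}

We have not determined the three-user sum DoF with local delayed CSIT. In units of $\log P$ per block, the scheme of Section~\ref{S:block} has $r_j=4$ and $f_j=7$. The two sides of \eqref{E:key} are then $27$ and $28$, which accounts for the gap between $12/11$ and $9/8$.

In the erasure model, Theorem~\ref{T:erasure} separates the two views only for $K$ sufficiently large in terms of $p$. Lemma~\ref{L:back} discards terms of order $n$ and larger, so it gives no information there. We also do not claim that the order $\log^2K$ is tight.

\section{Conclusion and Future Directions}
\label{S:conclusion}

Delayed knowledge of the outgoing links suffices in the two-user erasure interference channel~\cite{VC}, but not in larger networks. Under the i.i.d. models considered here, it is strictly weaker than global delayed CSIT for the Gaussian interference channel with any $K\ge3$. It is weaker by a nearly linear factor in large erasure interference channels. For Gaussian X channels with two receivers, we found exactly which DoF tuples it supports.

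Natural next steps are to close the gap for three users, to find the smallest $K$ for which the two views differ in the erasure model, and to extend Theorem~\ref{T:x} to three or more receivers.

\end{document}
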